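\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Auxiliary straddles collapse the moment hierarchy\\ for static basket arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite relaxations of the static basket arbitrage problem are made
sharp by taking products of more and more payoffs. We ask what happens if
the degree is frozen and unquoted straddles are added to the payoff
semigroup instead. The first level, which involves products of three
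payoffs, then becomes exact for any number of assets. More generally, for
the semigroup of all basket straddles on a convex body, positivity alone
solves the truncated moment problem in every odd degree from three on, and
positive polynomials of that degree are weighted sums of squares of the same
degree. On the orthant no dimensional extension is needed. We also exhibit
markets where polynomially many auxiliary straddles give a nearly sharp
bound, while the original hierarchy gives the trivial bound until its size
is exponential.

\textbf{Keywords}: Static Arbitrage, Basket Options, Truncated Moment
Problem, Sums of Squares.
\end{abstract}

\section{Introduction}

Let $x\in\Omega\subset\R^n_+$ be the prices of $n$ assets at a common
maturity, and let $e_0,\ldots,e_m$ be payoffs of forwards or of basket
straddles $|w^Tx-K|$. Given quotes $p_1,\ldots,p_m$ and zero interest rates,
the static lower bound on the price of $e_0$ is the value $p^*$ of
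\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{minimize} & \Ex_\nu[e_0(x)]\\
\mbox{subject to} & \Ex_\nu[e_j(x)]=p_j,\quad j=1,\ldots,m,
\end{array}
\end{equation}
over probability measures $\nu$ on $\Omega$. Upper bounds are treated in the
same way, and calls reduce to straddles by parity.

This problem is NP-hard \cite{BP}. D'Aspremont \cite{dA03,dA05} approached
it through the semigroup generated by the payoffs. At level $N$ of his
hierarchy one assigns prices to products of at most $2N+1$ payoffs, and
requires a moment matrix and some localizing matrices to be positive
semidefinite. The generators are fixed and $N$ tends to infinity.

However, a straddle need not be quoted to serve as a generator: its price
can be one more unknown, like the prices of the products. This gives a
second way of tightening the relaxation and raises a question. \emph{If
auxiliary straddles may be added freely, which level is needed for $n$
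assets?} For linear positivity conditions on products, the number of
factors must be at least $n$ (Section~\ref{ss:weaker}). We show that for
the semidefinite conditions the answer is $N=1$ in every dimension. The only
identities between products that we use say that a call and a put which are
never both in the money have product zero.

Portfolios of straddles are dense among continuous functions, but this does
not settle the question. A solution of the relaxation is not known to be
continuous for the uniform norm. Nor can it be localized by tent functions,
because for $n\ge2$ no nonzero portfolio vanishes near the boundary of
$\Omega$. Our argument rests instead on the cubic Hermite partition of
unity, each term of which is a square weighted by straddles. It bounds the
error in a discrete chain rule, and this forces the portfolios that
interpolate $e^{\ii w^Tx}$ to multiply almost like characters. Bochner's
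theorem then supplies the measure.

With fixed generators, degree bounds of this kind are a one-dimensional
phenomenon. They hold on an interval by the Markov--Luk\'acs theorem and
fail on compact sets of dimension two or more \cite{Sch}. The optimal rates
at which the degree must grow were recently announced in \cite{B+}. The work
closest to ours is that of Plaumann \cite{Pl}, who treats piecewise
polynomials on a fixed simplicial complex and obtains degree bounds in
dimension one, and that of Azuma, Kim and Yamashita \cite{AKY}, who prove
tightness at order two for one-layer ReLU networks (portfolios of calls)
whose input-sharing graph is a matching. Other approaches to
(\ref{eq:problem}) enumerate the vertices or cells cut out by the strikes
\cite{BB,H+}. Complete price surfaces have classical analytic
characterizations, through derivatives or transforms \cite{BL,HS} and
through the negative definiteness of $L^1$ norms \cite{BDK} (see \cite{MS}
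for the link with baskets). What is new here is that the algebraic
conditions of \cite{dA03} already force a measure in degree three, and that
this measure reproduces the prices of all the products as well.

Section two proves the moment theorem, first on a convex body and then on
the orthant, and shows that three natural weakenings of its hypotheses
fail. Section three returns to finite markets. It derives price bounds, an
exponential separation from the original hierarchy, and certificates for
static hedges.

\section{Arbitrage constraints in fixed degree}

\subsection{Market structure}

The set $\Omega$ is either a convex body (compact, with nonempty interior)
or $\R^n_+$. Let $E$ be the space of affine functions. Inequalities between
functions, and the norm $\|\cdot\|_\infty$, refer to $\Omega$. For $a\in E$
the call and the put are $a^\pm=(|a|\pm a)/2$.

A \emph{family} is a set $\F\subset E$ that is stable under real scalar
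multiples and contains every affine function of constant sign. Its
\emph{size} is the number of its other members, up to scaling. The space of
\emph{portfolios} $V(\F)$ is the span of the functions $|a|$, $a\in\F$, on
$\Omega$. It contains $E$. We write $\A_d(\F)$ for the $d$-th symmetric
power of $V(\F)$, that is, the span of formal products of $d$ portfolios.
Shorter products are padded with the cash payoff $1$, so that
$\A_d(\F)\subset\A_{d+1}(\F)$. When $\F=E$ we just write $V$ and $\A_d$.

\begin{definition}\label{def:adm}
Let $N\ge1$. A linear form $L$ on $\A_{2N+1}(\F)$ is admissible at level $N$
if
\begin{enumerate}
\item[(i)] $L(|a|F^2)\ge0$ for all $a\in\F$ and $F\in\A_N(\F)$,
\item[(ii)] $L(a^+b^-G)=0$ for all $a\le b$ in $\F$ and
$G\in\A_{2N-1}(\F)$.
\end{enumerate}
\end{definition}

Condition (i) truncates conditions (i) and (ii) of \cite[Th.~3]{dA03}. The
case $a=1$ is the moment matrix, and the support is described by the
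straddles of constant sign. Condition (ii) holds whenever $L(F)$ depends
only on the payoff function of $F$. We write $F\equiv F'$ in $\A_d(\F)$ if
$F-F'$ is a linear combination of terms $a^+b^-G$ with $a\le b$ in $\F$ and
$G\in\A_{d-2}(\F)$. For example $|a|^2\equiv a^2$. A congruence in degree
two may be multiplied by any portfolio to give one in degree three.

\subsection{Harmonic analysis with straddles}\label{ss:harm}

In this subsection $\Omega$ is a convex body and $L$ is admissible at level
one on a family $\F$, with $L(1)\le1$. We extend $L$ to complex coefficients
by linearity and set $\|f\|^2=L(f\bar f)$. The letter $C$ denotes absolute
constants.

If $u\in E$ and $\|u\|_\infty\le R$, the identity
\begin{equation}\label{eq:polar}
2R(f^2+g^2)\mp4ufg=(R\mp u)(f+g)^2+(R\pm u)(f-g)^2
\end{equation}
and (i) give, after rescaling $f$ and $g$,
\begin{equation}\label{eq:op}
|L(ufg)|\le\|u\|_\infty\|f\|\,\|g\|\quad\mbox{for real }f,g\in V(\F).
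\end{equation}
Taking $f=u$, $g=1$ shows that $\|u\|\le\|u\|_\infty$. Since
$|a|^2\equiv a^2$, we get
$L(|a||b|^2)=L(b\cdot b\cdot|a|)\le\|a\|_\infty\|b\|_\infty^2$, and
Cauchy--Schwarz for the form $L(|a|fg)$ yields
\begin{equation}\label{eq:triple}
\big|L(|a||b||c|)\big|\le\|a\|_\infty\|b\|_\infty\|c\|_\infty,
\qquad a,b,c\in\F.
\end{equation}
Let $[f]$ be the infimum of $\sum|\lambda_j|\,\|a_j\|_\infty$ over all
representations $f=\sum\lambda_j|a_j|$ with $a_j\in\F$. Then
$|L(f_1f_2f_3)|\le[f_1][f_2][f_3]$, and $[u]\le C\|u\|_\infty$ for affine
$u$.

Along an increasing chain of baskets, congruences can be checked
numerically.

\begin{lemma}\label{lem:transfer}
Let $b,v\in E$ and $J>0$ satisfy $|b|\le Jv$. Let $P$ be a polynomial of
degree at most $d$ in $b$, $v$ and finitely many $|b+tv|$ with $b+tv\in\F$.
If $P$ vanishes whenever $b,v$ are replaced by real numbers with $|b|<Jv$,
then $P\equiv0$ in $\A_d(\F)$.
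\end{lemma}
\begin{proof}
For $|t|\ge J$ replace $|b+tv|$ by $\pm(b+tv)$, and express the other
straddles by calls. For $s\le t$ we have
$(b+sv)^+(b+tv)^+\equiv(b+sv)^+(b+tv)$. These rules do not raise the degree
and are valid for the real numbers considered. They reduce $P$ to
$P_*(b,v)+\sum_{|t|<J}P_t(b,v)(b+tv)^+$. As $b/v$ increases from $-J$ to $J$
the calls become positive one at a time, so the polynomials $P_*$ and $P_t$
all vanish.
\end{proof}

For $v>0$ put $B(c,v)=c^-(c+v)^+$. This payoff is supported between the
hyperplanes $c=0$ and $c+v=0$. The next lemma shows that such products are
cheap, even when they are multiplied by portfolios on unrelated baskets.

\begin{lemma}\label{lem:bubble}
Let $b,v\in E$ with $\|b\|_\infty\le R$ and $\delta\le v\le3\delta$, where
$0<\delta\le R$. Suppose that $b_k=b+kv\in\F$ and $[f_k]\le\gamma$ for all
$k\in\Z$. Then
\[
\sum_{k\in\Z}\big|L\big(f_kB(b_k,v)\big)\big|\le C\gamma R\delta .
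\]
\end{lemma}
\begin{proof}
Consider the butterflies
$\Delta_k=\frac12(|b_{k-1}|+|b_{k+1}|)-|b_k|=(v-|b_k|)^+$, of which finitely
many are nonzero, and put $\sigma_k=\frac14(|b_{k-1}|+2|b_k|+|b_{k+1}|)$.
Where $\Delta_k\ne0$ we have $|b_{k\pm1}|=v\pm b_k$. Hence
Lemma~\ref{lem:transfer} gives
\[
B(b_k,v)\equiv\tfrac14\big(|b_{k-1}|+2|b_k|-|b_{k+1}|\big)\Delta_k,
\qquad
\sigma_k\Delta_k^2\equiv\tfrac12(v+|b_k|)\Delta_k^2 .
\]
By the same lemma, Hermite's identity $(1+2s)(1-s)^2+(3-2s)s^2=1$ gives
\begin{equation}\label{eq:hermite}
\sum_{k\in\Z}(v+2|b_k|)\Delta_k^2\equiv v^3 .
\end{equation}
By (i), $L$ is nonnegative on each $v\Delta_k^2$ and $|b_k|\Delta_k^2$, so
$\sum_kL(\sigma_k\Delta_k^2)\le L(v^3)\le27\delta^3$. Cauchy--Schwarz for
the three localizing forms gives
\[
\big|L(f_kB(b_k,v))\big|\le
L(\sigma_kf_k\bar f_k)^{1/2}L(\sigma_k\Delta_k^2)^{1/2}.
\]
One factor of $B(b_k,v)$ is zero unless $|k|\le2R/\delta$. For these $k$ we
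have $[\sigma_k]\le10R$, hence $L(\sigma_kf_k\bar f_k)\le10R\gamma^2$. A
last use of Cauchy--Schwarz bounds the sum by
$(5R\delta^{-1}\cdot10R\gamma^2\cdot27\delta^3)^{1/2}$.
\end{proof}

For $0<h\le1$ let $z=e^{\ii h}$, and let
\[
\chi_h(c)=\frac1h\sum_{k\in\Z}z^k\,(h-|c-kh|)^+
\]
be the piecewise linear interpolant of $e^{\ii t}$ on $h\Z$, evaluated at
$c\in E$. We have $\chi_h(c+h)=z\chi_h(c)$ and
$\chi_h(-c)=\overline{\chi_h(c)}$. If $\|c\|_\infty\le R$ with $R\ge1$, then
$\chi_h(c)$ is an affine function plus
$\frac{z-2+\bar z}{2h}\sum_{|kh|<R}z^k|c-kh|$. Since $|z-2+\bar z|\le h^2$
and $|\chi_h|\le1$, it follows that $[\chi_h(c)]\le CR^2$ whenever $\F$
contains $c+h\Z$.

\begin{proposition}\label{prop:char}
Let $R,M$ be positive integers and $a,b\in E$ with
$\|a\|_\infty,\|b\|_\infty\le R$. Put $h=M^{-2}$ and $v=(b+2R)/M$. Suppose
that $\F$ contains $a+jv+kh$ and $jv+kh$ for all integers $|j|\le5M$ and
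$|k|\le4RM^2$. Then
\[
\big|L(\chi_h(a+b))-L(\chi_h(a)\chi_h(b))\big|\le CR^5/M .
\]
\end{proposition}
\begin{proof}
Note that $R/M\le v\le3R/M$. Every straddle used below is either listed in
the statement or has constant sign. With $q(c)=c|c|$,
Lemma~\ref{lem:transfer} gives, for $u=v$ and for $u=h$,
\[
u\,(|c+u|+|c|)\equiv q(c+u)-q(c)+2B(c,u).
\]
Let $S_u$ be the substitution $c\mapsto c+u$. Apply $S_v-1$ to the relation
for $h$, apply $S_h-1$ to the relation for $v$, and subtract. The terms in
$q$ cancel:
\[
h(S_h+1)(S_v-1)|c|-v(S_h-1)(S_v+1)|c|
\equiv2(S_v-1)B(c,h)-2(S_h-1)B(c,v).
\]
The left side has the form of the discrete Cauchy--Riemann operator of
\cite{Du}. Now apply $(S_h-2+S_{-h})/2h$, replace $c$ by $c-kh$, multiply by
$z^k$ and sum over $k$. All sums are finite, $|c|$ becomes $\chi_h(c)$, and
$S_h$ becomes multiplication by $z$. Dividing by $h(z+1)$ we get, in degree
two,
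\begin{equation}\label{eq:chain}
\chi_h(c+v)-\chi_h(c)\equiv\kappa\,v\,g(c)+\lambda D(c),
\end{equation}
where $\kappa=\frac{z-1}{h(z+1)}$, the number
$\lambda=\frac{z-2+\bar z}{h^2(z+1)}$ has modulus at most one, and
\begin{gather*}
g(c)=\chi_h(c+v)+\chi_h(c),\qquad \Sigma_u(c)=\sum_kz^kB(c-kh,u),\\
D(c)=\Sigma_h(c+v)-\Sigma_h(c)-(z-1)\Sigma_v(c).
\end{gather*}
Multiply (\ref{eq:chain}) by $g(c')$ and subtract the same relation with $c$
and $c'$ exchanged. The cubic terms $\kappa vg(c)g(c')$ cancel, which leaves
\[
\chi_h(c+v)\chi_h(c')-\chi_h(c)\chi_h(c'+v)
\equiv\tfrac\lambda2\big(g(c')D(c)-g(c)D(c')\big).
\]
Take $c=a+jv$ and $c'=(M-1-j)v$, and sum over $j=0,\ldots,M-1$. As
$2R\in h\Z$, the left side telescopes to
$e^{2\ii R}\big(\chi_h(a+b)-\chi_h(a)\chi_h(b)\big)$.

It remains to bound $L$ on the right side. The functions $c,c',c+v,c'+v$ are
bounded by $4R$, so $[g(c)]$ and $[g(c')]$ are at most $\gamma=CR^2$. By
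Lemma~\ref{lem:bubble} with step $h$, each of the $4M$ terms containing
$\Sigma_h$ contributes at most $C\gamma Rh$. In the terms containing
$\Sigma_v$, only the indices with $|kh|\le4R$ occur. For each such $k$,
Lemma~\ref{lem:bubble} with step $v$, applied to $a-kh$ and to $-kh$, bounds
the sum over $j$ by $C\gamma R^2/M$. Since $|z-1|\le h$, the total is at
most $C\gamma RMh+C\gamma R^3/M\le CR^5/M$.
\end{proof}

\subsection{The compact case}

We now take $\F=E$ on a convex body. For $a\in E$ let $V_a$ be the span of
the calls $b^+$ with $b\le a$. The next lemma is a form of the support
theorem for the Radon transform, and its proof follows Strichartz \cite{St}.

\begin{lemma}\label{lem:support}
A finite signed measure $\mu$ on $\Omega$ that annihilates $V_a$ vanishes on
$\{a>0\}$. In particular a finite signed measure is determined by its values
on $V$, and for a finite positive measure $\nu$ the closure of $V_a$ in
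$L^2(\nu)$ is $1_{\{a>0\}}L^2(\nu)$.
\end{lemma}
\begin{proof}
Let $\eta>0$ and let $G$ be smooth and zero on $(-\infty,\eta]$. If
$|\xi^Tx|\le\eta$ on $\Omega$, then
$G(a+\xi^Tx)=\int_\eta^\infty G''(t)(a+\xi^Tx-t)^+dt$ is annihilated by
$\mu$. Differentiating at $\xi=0$ gives
$\int x^\alpha G^{(|\alpha|)}(a)\,d\mu=0$ for every multi-index $\alpha$.
Any smooth $\psi$ that is zero on $(-\infty,\eta]$ is the $|\alpha|$-th
derivative of such a $G$. So all moments of $\psi(a)\mu$ vanish, and
$\psi(a)\mu=0$. The other claims follow by taking $a=1$, and by taking
$\mu=f\nu$ with $f$ orthogonal to $V_a$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^n$ be a convex body and $N\ge1$. A linear form $L$ on
$\A_{2N+1}$ is admissible at level $N$ if and only if there is a finite
positive measure $\nu$ on $\Omega$ such that
\[
L(F)=\int_\Omega F\,d\nu\quad\mbox{for all }F\in\A_{2N+1}.
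\]
The measure $\nu$ is unique.
\end{theorem}
\begin{proof}
Measures give admissible forms, and uniqueness follows from
Lemma~\ref{lem:support}. For the converse we scale $L$ so that $L(1)\le1$.
In Steps 1 to 4 we take $N=1$. Let $H$ be the complex Hilbert space obtained
by completing $V$, modulo null vectors, for
$\langle f,g\rangle=L(f\bar g)$.

\emph{Step 1: the map $b\mapsto|b|$ is continuous from $E$ to $H$.} We have
$(|b+v|-|b|)^2\equiv v^2-4B(b,v)$. So for $b,v$ as in
Lemma~\ref{lem:bubble},
\[
\big\||b+v|-|b|\big\|^2\le9\delta^2+CR\delta .
\]
If $\|b'-b\|_\infty=\delta$, this estimate compares both $|b|$ and $|b'|$
with $|b'+2\delta|$.

\emph{Step 2: products of two portfolios.} For $b\in E$ with range
$[t_0,t_1]$ on $\Omega$, and for $G\in C^2(\R)$, define
\[
G[b]=G(t_0)+G'(t_0)(b-t_0)+\int_{t_0}^{t_1}G''(t)\,(b-t)^+dt\in H .
\]
By Step 1 the integral exists and $G[b]$ is continuous in $b$. If $G_h$ is
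the piecewise linear interpolant of $G$ on $h\Z$, the expansion of $G_h(b)$
in calls is a Riemann sum for this formula, so $G_h(b)\to G[b]$ as $h\to0$.
In particular $\chi(b)=\lim\chi_h(b)$ exists and is continuous in $b$, and
$\chi(sb)=G[b]$ for $G(t)=e^{\ii st}$. Letting $M\to\infty$ in
Proposition~\ref{prop:char} gives
\[
\langle\chi(a),\chi(b)\rangle=\langle\chi(a-b),1\rangle .
\]
Thus $\xi\mapsto\langle\chi(\xi^Tx),1\rangle$ is continuous and positive
definite. By Bochner's theorem it equals $\int e^{\ii\xi^Tx}d\nu$ for a
finite positive measure $\nu$ on $\R^n$. Exponentials span a dense subspace
of $L^2(\nu)$, so $e^{\ii\xi^Tx}\mapsto\chi(\xi^Tx)$ extends to an isometry
$U:L^2(\nu)\to H$. By Fourier inversion and Fubini's theorem,
\[
U(G(b))=G[b]\quad\mbox{for all linear $b$ and all }G\in C_c^\infty(\R).
\]
If $G$ vanishes near $[t_0,t_1]$ then $G[b]=0$, so $G(b)=0$ almost
everywhere. Hence $t_0\le b\le t_1$ on the support of $\nu$ for every linear
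$b$, and $\nu$ is carried by $\Omega$. Next let $G$ agree near $[t_0,t_1]$
with an affine function, or with finer and finer mollifications of
$(t-K)^+$, where $t_0<K<t_1$. By Step 1 we obtain $Uf=f$ for all $f\in V$.
So $U$ identifies $L^2(\nu)$ with $H$, and $L(fg)=\int fg\,d\nu$ for
$f,g\in V$.

\emph{Step 3: an affine third factor.} Let $u\in E$. By (\ref{eq:op}) there
is a bounded self-adjoint operator $T$ on $L^2(\nu)$ with
$L(ufg)=\langle Tf,g\rangle$ for $f,g\in V$, and $T1=u$ by Step 2. If
$f\in V_a$ and $g\in V_{-a}$ then $fg\equiv0$. Lemma~\ref{lem:support}
therefore gives $1_{\{a<0\}}T1_{\{a>0\}}=0$, and $T$ commutes with
$1_{\{a>0\}}$ whenever $\nu(a=0)=0$. The Borel sets whose indicators commute
with $T$ form a $\sigma$-algebra, and these half-spaces generate all Borel
sets. Hence $T1_A=1_AT1=u1_A$ for every Borel set $A$. So $T$ is
multiplication by $u$, and $L(ufg)=\int ufg\,d\nu$.

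\emph{Step 4: three straddles.} Fix $a\in E$ and consider the positive
semidefinite forms $Q(f,g)=L(|a|fg)$ and $Q'(f,g)=\int|a|fg\,d\nu$ on $V$.
For $g\in V_{\pm a}$ we have $|a|g\equiv\pm ag$. By Step 3, $Q$ and $Q'$
agree as soon as one argument lies in $W=V_a+V_{-a}$. They also agree at
$(|b|,|b|)$ for every $b\in E$, because $|b|^2\equiv b^2$. Hence
\[
Q(|b|-g,|b|-g)=Q'(|b|-g,|b|-g)\quad\mbox{for all }g\in W .
\]
By Lemma~\ref{lem:support}, $W$ is dense in $L^2(|a|\nu)$, so both sides
tend to zero along some sequence $g_k\in W$. By Cauchy--Schwarz,
\[
Q(f,|b|)=\lim Q(f,g_k)=\lim Q'(f,g_k)=Q'(f,|b|)
\]
for every $f\in V$. This proves the theorem for $N=1$.

\emph{Step 5: higher levels.} Let $N\ge2$ and let $\nu$ represent the
restriction of $L$ to $\A_3$. For $f\in V$ the form $F\mapsto L(f^2F)$ is
admissible at level $N-1$, so by induction it has a representing measure.
That measure agrees with $f^2\nu$ on $V$, hence equals it. The products
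$f^2F$ span $\A_{2N+1}$, which concludes the proof.
\end{proof}

Further support constraints cost nothing. If $g\in V$ and $L(gf^2)\ge0$ for
all $f\in V$, then $g\ge0$ almost everywhere, since $V$ is dense in
$L^2(\nu)$. This applies to the constraint $\beta-\sum e_j\ge0$ of
\cite[Th.~3]{dA03}.

\subsection{The unbounded case}

For $\Omega=\R^n_+$, \cite{dA03} enlarges the semigroup by a rational
function, following \cite{PV}. With all straddles available, a change of
num\'eraire in the proof makes this unnecessary.

\begin{theorem}\label{th:orthant}
Let $\Omega=\R^n_+$ and $N\ge1$. A linear form on $\A_{2N}$ extends to an
admissible form at level $N$ if and only if it is integration against a
positive measure on $\R^n_+$ with finite moments up to order $2N+1$. This
measure is unique.
\end{theorem}
\begin{proof}
Such a measure defines an admissible extension. Conversely, let $L$ be
admissible. Put $\omega=1+\sum x_j$, $y=x/\omega$ and
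$y_0=1-\sum y_j=1/\omega$. Then $y$ ranges over the part $\{y_0>0\}$ of the
simplex $\Omega'=\{y\ge0,\ y_0\ge0\}$. The map $f\mapsto\hat f=f/\omega$
sends $w^Tx-K$ to $w^Ty-Ky_0$. It is a bijection between portfolios on
$\R^n_+$ and on $\Omega'$ that preserves affine functions, their order and
their absolute values. It therefore preserves admissibility, and
Theorem~\ref{th:main} gives a finite measure $\mu$ on $\Omega'$ with
\[
L(f_1\cdots f_{2N}\cdot1)=\int_{\Omega'}\hat f_1\cdots\hat f_{2N}\,y_0\,d\mu
=\int_{\R^n_+}f_1\cdots f_{2N}\,d\nu ,
\]
where $\nu$ is the image of $y_0^{2N+1}\mu$ under $y\mapsto y/y_0$. We have
$\int\omega^{2N+1}d\nu\le\mu(\Omega')$. Uniqueness follows from
Lemma~\ref{lem:support}, applied to the image of $\omega\nu$ on $\Omega'$.
\end{proof}

\subsection{Weaker conditions}\label{ss:weaker}

In each of the following examples all straddles are available, yet no
positive measure reproduces their prices.

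\paragraph{Moment matrices alone.} Let $\Omega=[0,1]$. Let $\rho(F)$ be the
value at $0$ of the polynomial that agrees with $F$ just to the right of
$1/2$. This is a semicharacter of the payoff semigroup which is not a point
evaluation. The form $L(F)=\frac45\int_0^1F\,dx+\frac15\rho(F)$ satisfies
(ii) at every level, and satisfies (i) for all $a$ of constant sign. It
gives nonnegative prices to all puts. For $0\le K\le1$ it gives the call
the price $\frac25(1-K)^2-\frac K5\,1_{\{K\le1/2\}}\ge0$. So the call struck
at $1/2$ is free and the call struck at $3/4$ is not. The localizing
matrices of the straddles are therefore needed, and
Definition~\ref{def:adm} cannot be truncated to degree two.

\paragraph{Relations within single baskets.} Let $\Omega=[0,2]^2$ and
$u_j=x_j-1$. Substitute
\[
X_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
X_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\]
for $u_1,u_2$. The eigenvalues of $w_1X_1+w_2X_2$ are $\pm\|w\|_2$, so
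$a\ge0$ implies $a(X)\succeq0$. Straddles with distinct kinks are linearly
independent modulo $E$, so $|a|\mapsto|a(X)|$ extends to a linear map $\phi$
on $V$. The form
$L(f_1f_2f_3)=\frac12\operatorname{tr}(\phi(f_1)\phi(f_2)\phi(f_3))$ is
symmetric and satisfies (i). It satisfies (ii) whenever $b-a$ is constant,
and in particular respects $|a|^2=a^2$. Yet it gives the price $2\sqrt2$ to
the payoff $|u_1+u_2|+|u_1-u_2|\le2$. This is the familiar quantum violation
of a Bell inequality \cite{Ts}. Relations between different baskets are
therefore needed too.

\paragraph{Linear inequalities.} Let $n\ge2$ and let $\Omega$ contain a ball
of radius $3r$. Consider the density equal to $-1$ on the concentric ball of
radius $r$ and to $1$ elsewhere in $\Omega$, normalized to mass one. Its
integral along every line is nonnegative. A product of $n-1$ nonnegative
payoffs, each depending on one basket, is constant in some direction, so it
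receives a nonnegative price. By Lemma~\ref{lem:support} no positive measure
gives the same straddle prices. Tests based on the signs of such products
thus need at least $n$ factors.

\section{Price bounds and hedges in finite markets}

\subsection{Bounds from the first level}

Let $\Omega$ be a polytope and let $\F$ be a family of finite size $r$ with
$e_0,\ldots,e_m\in V(\F)$. Let $p(\F)$ be the value of
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\mbox{minimize} & L(e_0)\\
\mbox{subject to} & L\mbox{ is admissible at level one on }\F,\\
& L(1)=1,\quad L(e_j)=p_j,\quad j=1,\ldots,m.
\end{array}
\end{equation}
By Farkas' lemma this is a semidefinite program, with one matrix of order
$n+r+1$ for each straddle and each facet of $\Omega$. Its value increases
with $\F$ and is at most $p^*$.

\begin{corollary}\label{cor:bounds}
The supremum of $p(\F)$ over families of finite size is $p^*$. If
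(\ref{eq:problem}) is infeasible, then (\ref{eq:sdp}) is infeasible for some
family of finite size.
\end{corollary}
\begin{proof}
Suppose that every $\F$ has a feasible $L_\F$ with $L_\F(e_0)\le t$. By
(\ref{eq:triple}), for each $F\in\A_3$ the numbers $L_\F(F)$ are defined and
bounded for all large $\F$. Their limit along an ultrafilter refining the
inclusion order is an admissible form on $\A_3$ that matches the quotes. By
Theorem~\ref{th:main}, problem (\ref{eq:problem}) is feasible and
$p^*\le t$. For the second claim take $t=\|e_0\|_\infty$, which bounds
$L(e_0)$ for every feasible $L$.
\end{proof}

\subsection{An exponential separation}

Corollary~\ref{cor:bounds} does not bound the size of $\F$, and NP-hardness
suggests that it must sometimes be large. Still, adding straddles can be
exponentially cheaper than raising the level. The example below uses a few
well chosen characters in place of all monomials of low degree, an idea
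found in a different setting in \cite{FSP}. We first attach a distribution
to each basket.

\begin{lemma}\label{lem:one}
Let $L$ be admissible at level one on $\F$, with $L(1)=1$ and
$b+h\Z\subset\F$. There is a random variable $Y$ with values in $h\Z$ and
$|Y|\le\|b\|_\infty+h$ such that $|L(g(b))-\Ex\,g(Y)|\le h$ for every
$1$-Lipschitz $g:\R\to\mathbf{C}$ that is affine between consecutive points
of $h\Z$.
\end{lemma}
\begin{proof}
Put $b_k=b-kh$ and $\Delta_k=(h-|b_k|)^+$. By (\ref{eq:hermite}) we may
define $\mathbf{P}(Y=kh)=h^{-3}L((h+2|b_k|)\Delta_k^2)$. Let $\alpha_k$ and
$\beta_k$ be the half sum and the half difference of $g'(kh+)$ and
$g'(kh-)$. Both have modulus at most one. Cubic Hermite interpolation is
exact on each interval, so Lemma~\ref{lem:transfer} gives
\[
g(b)\equiv h^{-3}\sum_kg(kh)(h+2|b_k|)\Delta_k^2
+h^{-2}\sum_k(\alpha_kb_k+\beta_k|b_k|)\Delta_k^2 .
\]
Since $(h\pm b_k)\Delta_k^2\equiv|b_{k\mp1}|\Delta_k^2$, we have
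$|L(b_k\Delta_k^2)|\le hL(\Delta_k^2)$. By (\ref{eq:hermite}) again, the
value of $L$ on the second term has modulus at most $h$.
\end{proof}

\begin{theorem}\label{th:sep}
Let $n\ge5$ be odd and $\Omega=[0,1]^n$. Suppose that each forward $x_j$ and
each straddle $|x_j-\frac12|$ is quoted at $\frac12$, and let $e_0=|s|$ with
$s=\sum x_j-\frac n2$. Then $p^*=\frac12$, and the following hold.
\begin{enumerate}
\item[(a)] Without auxiliary straddles, the lower bound at every level
$N\le(n-3)/2$ is $0$, even if $L$ must respect all identities between
payoff functions.
\item[(b)] For each $0<\varepsilon<1$ there is an explicit family $\F$ of
size $(n/\varepsilon)^{O(1)}$ with $p(\F)\ge\frac12-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The quotes force $x\in\{0,1\}^n$, where $|s|\ge\frac12$. The uniform measure
on two opposite vertices with $|s|=\frac12$ attains this value.

(a) Write $n=2k+1$ and $\tau=\sum y_j$. By \cite{Gr,La} there is a linear
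form $\Lambda$ on $\R[y]/(y_1^2-1,\ldots,y_n^2-1)$ with $\Lambda(1)=1$,
$\Lambda(y_j)=0$, $\Lambda(\tau^2)=0$, and $\Lambda(P^2)\ge0$ whenever
$\deg P\le k$. For $|\alpha|\le k-1$ we have $\Lambda((\tau y^\alpha)^2)=0$,
so Cauchy--Schwarz gives $\Lambda(\tau P)=0$ whenever $\deg P\le n-2$.

Define $L$ by substituting $(1+y_j)/2$ for $x_j$, $\frac12$ for
$|x_j-\frac12|$ and $0$ for $|s|$, and then applying $\Lambda$. It matches
the quotes and $L(e_0)=0$. Condition (i) holds because $x_j$ and $1-x_j$
become idempotents and $N+1\le k$. Moreover $L$ annihilates the multiples of
$|a|^2-a^2$ for the $n+1$ functions $a=x_j-\frac12$ and $a=s$. Modulo these,
any $F$ of degree at most $2N+1$ can be written
$\sum_IP_I(x)\prod_{a\in I}|a|$ over sets $I$ with $|I|\le n-2$. Suppose
that $F$ vanishes on $\Omega$. All but two of the $2^{n+1}$ sign patterns
$(\epsilon_a)$ occur on open subsets of $\Omega$, and for each of these the
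polynomial $\sum_IP_I\prod_{a\in I}\epsilon_aa$ is zero. A nonzero
multilinear polynomial of degree at most $n-2$ in $n+1$ signs is nonzero at
$2^3$ points or more. So all $P_I$ vanish and $L(F)=0$. In particular (ii)
holds.

(b) Put $a_j=2\pi(x_j-\frac12)$ and $c_j=a_1+\cdots+a_j$, so that $c_0=0$
and $c_n=2\pi s$. Take $R=4n$, and let $\F$ be generated by the functions
required in Proposition~\ref{prop:char} for the pairs $(a_j,-a_j)$,
$(c_j,-c_j)$ and $(c_{j-1},a_j)$. Its size is $O(n^2M^3)$. Let
$\eta=CR^5/M$ be the error in that proposition. We may assume
$h\le\eta\le1$. Let $L$ be feasible for (\ref{eq:sdp}).

Since $L(|a_j|)=\pi$, the variable $Y$ that Lemma~\ref{lem:one} attaches to
$a_j$ satisfies $|Y|\le\pi+h$ and $\Ex|Y|\ge\pi-h$. Hence
$\Ex\big||Y|-\pi\big|\le3h$ and $|L(\chi_h(a_j))+1|\le4h$. By
Proposition~\ref{prop:char}, $\|\chi_h(a_j)\|^2$ and $\|\chi_h(c_j)\|^2$ are
at most $1+\eta$. It follows that $\|\chi_h(a_j)+1\|^2\le\eta+8h\le9\eta$,
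and then that
\[
\big|L(\chi_h(c_j))+L(\chi_h(c_{j-1}))\big|
\le\eta+\|\chi_h(c_{j-1})\|\,\|\chi_h(a_j)+1\|\le6\sqrt\eta .
\]
As $n$ is odd, $|L(\chi_h(c_n))+1|\le6n\sqrt\eta$. The variable $Y$ attached
to $c_n$ therefore satisfies $\Ex(1+\cos Y)\le7n\sqrt\eta$. From
$|t|\ge\pi-\pi\sqrt{(1+\cos t)/2}$ and Jensen's inequality we conclude that
\[
L(e_0)\ge\frac{\Ex|Y|-h}{2\pi}\ge\frac12-2n^{1/2}\eta^{1/4}.
\]
It suffices to take $M$ of order $n^7\varepsilon^{-4}$.
\end{proof}

The first level not excluded by (a) has matrices of order at least
$\binom{n}{(n-1)/2}$. The exponents in (b) are large, and we have not tried
to optimize them.

\subsection{Static hedges and sums of squares}

The dual of Theorem~\ref{th:main} is an analogue of the Markov--Luk\'acs
theorem in any dimension, for strictly positive functions. The proof above
takes limits, but the identities it produces are finite and exact.

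\begin{theorem}\label{th:sos}
Let $\Omega$ be a convex body and $N\ge1$. If $F\in\A_{2N+1}$ is strictly
positive on $\Omega$, there are finitely many $a_j\in E$ and $F_j\in\A_N$
such that $F\equiv\sum_j|a_j|F_j^2$. In particular the two sides are equal
as functions on $\Omega$.
\end{theorem}
\begin{proof}
Let $\mathcal C\subset\A_{2N+1}$ be the convex cone of elements with such a
representation. Write $G\preceq G'$ if $G'-G\in\mathcal C$, and call $G$
bounded if $\pm G\preceq t$ for some constant $t$. Bounded elements form a
subspace, and we claim that it is all of $\A_{2N+1}$.

Let $u\in E$ and $R>\|u\|_\infty$. By (\ref{eq:polar}),
$\pm2uPQ\preceq R(P^2+Q^2)$ for $P,Q\in\A_N$. Taking $P=uQ/R$ gives
$|u|^2Q^2\equiv u^2Q^2\preceq R^2Q^2$ for $Q\in\A_{N-1}$. Now let $P,Q$ be
products of $N$ factors, each a straddle or an affine function. By iteration
$P^2$ and $Q^2$ are bounded, and hence so is $uPQ$. If $P=|u|P_1$, then
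$|a|P^2\equiv u\,(uP_1)(|a|P_1)$ is bounded. Finally
$\pm2|a|PQ\preceq|a|P^2+|a|Q^2$, so every product of $2N+1$ straddles is
bounded. This proves the claim.

Thus $1$ is an algebraic interior point of $\mathcal C$. If
$F\notin\mathcal C$, the Hahn--Banach theorem gives a linear form $L\ne0$
with $L\ge0$ on $\mathcal C$ and $L(F)\le0$. This form is admissible, so by
Theorem~\ref{th:main} it is integration against a nonzero positive measure.
Then $L(F)>0$, a contradiction.
\end{proof}

\begin{corollary}
Let $\Omega$ be a convex body. For every $t<p^*$ there are
$\lambda\in\R^m$, finitely many baskets $(w_k,K_k)$ and portfolios
$f_k\in V$ such that
\[
e_0(x)-t-\sum_{j=1}^m\lambda_j\big(e_j(x)-p_j\big)
=\sum_k|w_k^Tx-K_k|\,f_k(x)^2\quad\mbox{for all }x\in\Omega .
\]
\end{corollary}
\begin{proof}
The convex hull of $(e_0,\ldots,e_m)(\Omega)$ is compact and does not meet
the half-line $\{(t',p):t'\le t\}$. Strict separation gives $\lambda_0\ge0$
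and $\lambda$ with $\lambda_0(e_0-t)-\sum\lambda_j(e_j-p_j)>0$ on $\Omega$.
Increasing $\lambda_0$ slightly and rescaling, we may take $\lambda_0=1$.
Now apply Theorem~\ref{th:sos} with $N=1$.
\end{proof}

The sub-replicating portfolio $t+\sum\lambda_j(e_j-p_j)$ costs $t$ and holds
only cash and quoted instruments. The auxiliary straddles appear only in the
certificate and never have to be traded. On $\R^n_+$, the change of
num\'eraire of Theorem~\ref{th:orthant} gives the same kind of certificate
with one fixed multiplier: any portfolio $f\ge\varepsilon(1+\sum x_j)$, with
$\varepsilon>0$, satisfies $(1+\sum x_j)^2f=\sum_k|a_k|f_k^2$ for finitely
many $a_k\in E$ and $f_k\in V$.

\end{document}
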